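\documentclass[10pt]{article}

\usepackage{charter,fullpage,titlesec}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\normalsize\bfseries}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\defn{\,\coloneqq\,}
\def\argmin{\mathop{\mathsf{arg\,min}}}
\def\prox{\mathsf{prox}}
\def\dist{\mathsf{dist}}
\def\tr{\mathsf{tr}}
\def\Dsf{{\mathsf{D}}}
\def\Hsf{{\mathsf{H}}}
\def\Isf{{\mathsf{I}}}
\def\Bsf{{\mathsf{B}}}
\def\Tsf{{\mathsf{T}}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Ccal{\mathcal{C}}
\def\Hcal{\mathcal{H}}
\def\Ical{\mathcal{I}}
\def\Mcal{\mathcal{M}}
\def\Ncal{\mathcal{N}}

\begin{document}

\title{One Convex Regularizer for All Gaussian Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
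\maketitle

\begin{abstract}
We show that, under white Gaussian noise, retraining a nonexpansive denoiser for each noise level gains at most a constant factor over rescaling one fixed prior. For every set of signals there is a single convex function $h$ such that, at every noise level $\sigma$, the worst-case mean squared error of $\prox_{\sigma h}$ is within an absolute constant of that of the best nonexpansive denoiser for that level. When the set is convex, the comparison holds against \emph{all} estimators. Thus every convex set has a convex penalty whose whole regularization path is minimax up to a constant. The comparison with nonexpansive denoisers also holds on average under any signal distribution, above an error floor of $\sigma^2$. For Gaussian measurement matrices, the regularizer of a set matches, up to a constant, the accuracy that regularization by denoising (RED) attains on that set with $m$ measurements and a nonexpansive denoiser chosen for that problem. It uses $O(m+\log n+\log\log\Lambda)$ measurements, where $n$ is the dimension and the scaled data residual of RED has norm in $[1/\Lambda,\Lambda]$. These are existence results, and we do not claim that $h$ is cheap to evaluate.
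\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Model-based imaging keeps the description of the instrument apart from the description of the images. Plug-and-play priors~\cite{PnP} and \emph{regularization by denoising (RED)}~\cite{RED,Reehorst} supply the second ingredient through a denoiser. Liu, Sun, and Kamilov~\cite{Source} applied RED to multispectral (MS) imaging and proved convergence for every nonexpansive denoiser, whether or not it comes from a regularizer. Their main message is that one trained prior can be reused, with a scalar parameter setting its strength. Their experiments nevertheless train three networks, at three noise levels, and keep the best one for each problem. This raises the question on which the modular approach depends: how much is lost by tuning a scalar instead of retraining the prior?

Positive answers are known for particular signal models. Linear shrinkage is nearly minimax over ellipsoids and related bodies~\cite{DLM}, and the sorted $\ell_1$ penalty adapts to unknown sparsity~\cite{SLOPE}. In general, K.~Liu~\cite{KLiu} finds obstructions to one regularizer reproducing the posterior means exactly at two noise levels. Even at one noise level, least squares over a convex set can be far from minimax~\cite{Chatterjee}, while the estimator of Neykov~\cite{Neykov}, which attains the minimax rate on every bounded convex set, searches over packings. The design and the limits of convex regularizers have been studied for low-dimensional models~\cite{Traonmilin} and for permutation-invariant penalties~\cite{Celentano}, and optimal transport has been used to build denoisers at a given noise level~\cite{GarciaTrillos}. We know of no earlier result that gives one regularizer for all noise levels on an arbitrary signal set.

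In this paper, we prove that such a regularizer always exists. Its worst-case error under white Gaussian noise is within an absolute constant of that of the best retrained nonexpansive denoiser, and of the minimax error when the set is convex. The constant does not depend on the dimension, the set, or the range of noise levels. The main idea is a \emph{rounding} step. It moves the signals, by no more than a constant times the denoising error, to points at which a convex function can have a very large subdifferential. Having a large subdifferential is a property that does not refer to a noise level, so the points obtained from all levels can be served by one function. We also give versions for a signal distribution, for individual signals, and for inverse problems with Gaussian matrices.

\section{Proposed Method}

\subsection{Inverse Problem Formulation}

An image $x\in\R^n$ is observed through $y=Ax+e$, with $A\in\R^{m\times n}$. Given a denoiser $\Dsf:\R^n\to\R^n$ and $\tau>0$, RED looks for a point $\widehat x$ with
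\begin{equation}
\label{Eq:RED}
A^\Tsf(A\widehat x-y)+\tau(\widehat x-\Dsf(\widehat x))=0 .
\end{equation}
A \emph{regularizer} is a proper, closed, convex function $h:\R^n\to\R\cup\{+\infty\}$. It gives the estimate
\begin{equation}
\label{Eq:Opt}
\widehat x\in\argmin_{x'\in\R^n}\left\{\tfrac12\|y-Ax'\|^2+\tau h(x')\right\},
\end{equation}
which is written $\prox_{\tau h}(y)$ when $A=\Isf$. Norms are Euclidean, $\gamma$ is the standard Gaussian measure on $\R^n$, and $z\sim\gamma$. The \emph{risk} of a denoiser at the noise level $\sigma>0$ is
\[
R_\sigma(\Dsf,x)\defn\E\|\Dsf(x+\sigma z)-x\|^2 .
\]

\subsection{Regularization by Rounding}
\label{Sec:Rounding}

For a regularizer $h$, define
\begin{equation}
\label{Eq:Gamma}
\delta_h(u)\defn\E\,\dist^2(z,\partial h(u)),\qquad
\Gamma_\sigma(h,x)\defn\inf_{u\in\R^n}\left\{\frac{\|x-u\|^2}{\sigma^2}+\delta_h(u)\right\},
\end{equation}
with $\delta_h(u)=\infty$ if $\partial h(u)$ is empty. The quantity $\delta_h$ is known to govern proximal denoising at small noise~\cite{Oymak} and recovery from Gaussian measurements~\cite{CRPW}. Lemma~\ref{Lem:Basic} gives $R_\sigma(\prox_{\sigma h},x)\le\sigma^2\Gamma_\sigma(h,x)$. We therefore want one $h$ for which every signal has, at every scale, a nearby point $u$ with small $\delta_h(u)$. A good denoiser does not display such points. For example, it may be the proximal operator of a smooth function, for which $\delta_h\ge n$ everywhere.

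We produce the points as follows. A \emph{finite prior} is a list $\mathbf x=(x_1,\dots,x_q)$ of points with positive probabilities $\pi=(\pi_1,\dots,\pi_q)$. Let $\alpha$ be a random index with law $\pi$, and give lists the inner product $\langle\mathbf a,\mathbf b\rangle_\pi=\sum_i\pi_i\langle a_i,b_i\rangle$. Consider
\[
\Ccal_\pi\defn\left\{\big(\E[g\mid\alpha=i]\big)_{i\le q}\;:\;(\alpha,g)\text{ is a coupling of }\pi\text{ and }\gamma\right\}.
\]
This set is convex and compact, being a weak-$*$ continuous linear image of the set of conditional probabilities of $\alpha$ given $g$. The \emph{rounding} of the prior at level $\sigma$ is the list $\mathbf u$ defined by
\begin{equation}
\label{Eq:Round}
\mathbf v\defn\argmin_{\mathbf v'\in\Ccal_\pi}\|\mathbf v'-\mathbf x/\sigma\|_\pi,\qquad \mathbf u\defn\mathbf x-\sigma\mathbf v ,
\end{equation}
and its \emph{cost} is $k_\sigma(\pi,\mathbf x)\defn\|\mathbf v\|_\pi^2$. The first step is a projection in convex order, of the kind studied by Gozlan and Juillet~\cite{Gozlan}. It extracts the part of the signal that could pass for a conditional mean of the noise.

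For finitely many signals and noise levels, our construction has three steps. We round the signals separately at each level. We pool all rounded points and take $h$ to be the optimal transport potential between their distribution and $\gamma$. Finally, we adjust the probabilities so that every signal is served, rather than only the average one. A compactness argument covers infinitely many signals and levels.

\subsection{Performance Analysis}

We compare the regularizer with all denoisers in the following class.

\begin{assumption}
\label{As:Den}
The denoiser $\Dsf$ is continuous, and its residual $\Hsf=\Isf-\Dsf$ is monotone: $\langle\Hsf(a)-\Hsf(b),a-b\rangle\ge0$ for all $a,b\in\R^n$.
\end{assumption}

\noindent
This includes every nonexpansive denoiser, and hence the class analyzed in~\cite{Source}. No symmetry of the Jacobian is required. For a nonempty set $K\subset\R^n$ and a probability distribution $P$ on $\R^n$, put
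\[
\Ncal_\sigma(K)\defn\inf_{\Dsf}\sup_{x\in K}R_\sigma(\Dsf,x),\qquad
\Ncal_\sigma(P)\defn\inf_{\Dsf}\E_{x\sim P}R_\sigma(\Dsf,x),
\]
where $\Dsf$ satisfies Assumption~\ref{As:Den}. These are the errors of ideal retraining at level $\sigma$. The \emph{minimax risk} $\Mcal_\sigma(K)\le\Ncal_\sigma(K)$ is defined in the same way, with the infimum over all measurable maps.

\begin{theorem}
\label{Thm:Main}
There is an absolute constant $C$ with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every nonempty $K\subset\R^n$ there is a regularizer $h$ such that
\[
\sup_{x\in K}R_\sigma(\prox_{\sigma h},x)\le C\,\Ncal_\sigma(K)\quad\text{for all }\sigma>0 .
\]
\item If $K$ is convex, $h$ can be chosen so that
\[
\sup_{x\in K}R_\sigma(\prox_{\sigma h},x)\le C\,\Mcal_\sigma(K)\quad\text{for all }\sigma>0 .
\]
\item For every probability distribution $P$ on $\R^n$ there is a regularizer $h$ such that
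\[
\E_{x\sim P}R_\sigma(\prox_{\sigma h},x)\le C\max\{\Ncal_\sigma(P),\sigma^2\}\quad\text{for all }\sigma>0 .
\]
\end{enumerate}
\end{theorem}

\noindent
All proofs are in Section~\ref{Sec:Proof}. They give $C=1452$, which we have not tried to optimize. The floor $\sigma^2$ in (c) is the error of leaving a single pixel noisy. The next result makes the comparison one signal at a time.

\begin{theorem}
\label{Thm:Point}
Let $\{\Dsf_j\}$ be a finite or countable family of denoisers satisfying Assumption~\ref{As:Den}. Let $\sigma_j>0$ be arbitrary, and let $w_j>0$ satisfy $\sum_jw_j\le1$. There is a regularizer $h$ such that, for all $x\in\R^n$, all $j$, and all $\sigma\ge\sigma_j$,
\[
\frac{R_\sigma(\prox_{\sigma h},x)}{\sigma^2}\le60\,\frac{R_{\sigma_j}(\Dsf_j,x)}{\sigma_j^2}+8\log\frac1{w_j}.
\]
\end{theorem}

We now turn to inverse problems. A \emph{Gaussian matrix} with $m$ rows has independent centered normal entries of variance $1/m$. The next assumption says that RED can solve a given problem, with $m\ge1$, $\varepsilon>0$, and $\Lambda\ge3$.

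\begin{assumption}
\label{As:RED}
There is a denoiser $\Dsf$ satisfying Assumption~\ref{As:Den} with the following property. For each $x\in K$, with probability at least $1/2$ over a Gaussian matrix $A$ with $m$ rows, there are $\widehat x\in\R^n$ and $r\in\R^m$ such that
\[
\|\widehat x-x\|\le\varepsilon,\qquad \widehat x-\Dsf(\widehat x)=A^\Tsf r,\qquad 1/\Lambda\le\|r\|\le\Lambda .
\]
\end{assumption}

\noindent
A solution of~\eqref{Eq:RED} satisfies the middle equation with $r=(y-A\widehat x)/\tau$, for any noise and any choice of $\tau$, even one that depends on $x$ and $A$. The denoiser may depend on $K$, $m$, and $\varepsilon$. Some restriction on $r$ is needed, since otherwise $\Dsf=\Isf$ and $r=0$ would always qualify.

\begin{theorem}
\label{Thm:CS}
There are absolute constants $C,c>0$ such that the regularizer in Theorem~\ref{Thm:Main}(a) or (b) can be chosen with the following additional property. Let $(m,\varepsilon,\Lambda)$ be any triple for which Assumption~\ref{As:RED} holds. Let $\nu\ge\varepsilon$, and let $A$ be a Gaussian matrix with
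\[
m'\ge C(m+\log n+\log\log\Lambda)
\]
rows. Then for each $x\in K$, with probability at least $1-2e^{-m'/32}$, the following holds for all $\|e\|\le\nu$. Problem~\eqref{Eq:Opt} with $y=Ax+e$ and $\tau=c\nu/\sqrt{m'}$ has a solution, and every solution satisfies $\|\widehat x-x\|\le C\nu$.
\end{theorem}

\noindent
The regularizer depends on $K$ alone. Only $\tau$ changes with the sampling rate, the accuracy, and the noise level.

\section{Consequences for Imaging}

\emph{One denoiser is enough.} Fix $\lambda>0$ and let $\Dsf=\prox_{\lambda h}$, with $h$ from Theorem~\ref{Thm:Main}. For $\sigma>\lambda$, solve~\eqref{Eq:RED} with $A=\Isf$ and $\tau=\sigma/\lambda-1$. We have $\widehat x-\Dsf(\widehat x)=\lambda p$ for some $p\in\partial h(\Dsf(\widehat x))$. Hence $y=\Dsf(\widehat x)+\sigma p$, which means that $\Dsf(\widehat x)=\prox_{\sigma h}(y)$. So RED with one nonexpansive denoiser, followed by one more call to that denoiser, attains the bounds of Theorem~\ref{Thm:Main} at all levels above $\lambda$. Moreover, $\Isf-\Dsf$ is the gradient of a smooth convex function. The accelerated variant of RED, which is supported only by experiments in~\cite{Source}, therefore has the classical $O(1/t^2)$ objective rate for this denoiser.

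\emph{Joint spatial and spectral models.} Let $K$ consist of the nonnegative MS cubes whose spatial total variation is at most $a$ and whose pixel-by-band matrix has nuclear norm at most $b$. This set is convex. By Theorem~\ref{Thm:Main}(b), one convex penalty exploits all three constraints as well as any denoiser can, in the worst case over $K$ and up to a constant, at every noise level. The same holds for any other list of convex constraints. The penalty need not be a weighted sum of the functions that define $K$.

\section{Conclusion}

We have shown that, for white Gaussian noise and up to an absolute constant, a prior can be fixed once and adapted through a single scalar. Neither retraining nor a non-symmetric Jacobian changes the order of the worst-case error of nonexpansive denoising, and on convex signal sets no estimator does. The results extend to Gaussian measurement matrices, but we prove nothing about structured operators such as blurring followed by down-sampling. The constants are large, and the construction does not bound the cost of learning or evaluating the regularizer.

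\section{Proofs of the Theorems}
\label{Sec:Proof}

We first collect basic facts. We then bound the cost of rounding, merge the noise levels, and deduce the theorems.

\subsection{Basic Facts}

For a nonempty closed convex set $\Omega$, let $\Hcal(\Omega)$ be the set of regularizers with domain in $\Omega$, taken up to additive constants. Equivalently, $\prox_h$ takes values in $\Omega$. We say that $h_l\to h$ if $\prox_{h_l}\to\prox_h$ locally uniformly. This convergence is metrizable.

\begin{lemma}
\label{Lem:Basic}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $R_\sigma(\prox_{\sigma h},x)\le\sigma^2\Gamma_\sigma(h,x)$, and $\Gamma_\sigma(h,x)$ is nonincreasing in $\sigma$.
\item $\dist^2(0,\partial h(u))\le\delta_h(u)$.
\item If $h_l\in\Hcal(\Omega)$ and both $u_l$ and $\delta_{h_l}(u_l)$ are bounded, then a subsequence of $h_l$ converges in $\Hcal(\Omega)$.
\item $\delta_h(u)$ is jointly lower semicontinuous in $(h,u)$, and the sets $\{h\in\Hcal(\Omega):\Gamma_\sigma(h,x)\le b\}$ with $b<\infty$ are compact.
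\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $p\in\partial h(u)$ and $w=\prox_{\sigma h}(x+\sigma z)-x$, so that $z-w/\sigma\in\partial h(x+w)$. With $a=u-x$ and $b=\sigma(z-p)$, monotonicity of $\partial h$ gives $\langle w-a,b-w\rangle\ge0$. Therefore
\[
\|w\|^2\le\langle w,a+b\rangle-\langle a,b\rangle\le\tfrac12\|w\|^2+\tfrac12\|a\|^2+\tfrac12\|b\|^2 .
\]
Minimize over $p$, take expectations, and minimize over $u$. Monotonicity in $\sigma$ is clear from~\eqref{Eq:Gamma}.

(ii) This is Jensen's inequality, since $\partial h(u)$ is convex.

(iii) By (ii) there are bounded $p_l$ with $\prox_{h_l}(u_l+p_l)=u_l$. The maps $\prox_{h_l}$ are nonexpansive, so the Arzel\`a--Ascoli theorem applies. Proximal operators are exactly the nonexpansive gradients of convex functions~\cite{Moreau}, and this class is closed under locally uniform limits.

(iv) Let $h_l\to h$ and $u_l\to u$. Any limit point $p$ of $p_l\in\partial h_l(u_l)$ satisfies $\prox_h(u+p)=u$, that is, $p\in\partial h(u)$. Hence $\dist(z,\partial h(u))\le\liminf_l\dist(z,\partial h_l(u_l))$, and Fatou's lemma gives the first claim. For the second, apply (iii) and the first claim to near-minimizers in~\eqref{Eq:Gamma}, which are bounded.
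\end{proof}

The support function of $\Ccal_\pi$ is an optimal transport value. By Kantorovich duality~\cite{Villani},
\begin{equation}
\label{Eq:Support}
S_\pi(\mathbf a)\defn\max_{(\alpha,g)}\E\langle a_\alpha,g\rangle=\inf_{c\in\R^q}\Big\{\sum_i\pi_ic_i+\E\max_i\big(\langle a_i,z\rangle-c_i\big)\Big\}.
\end{equation}

\begin{lemma}
\label{Lem:Round}
The rounding~\eqref{Eq:Round} satisfies $\langle\mathbf u,\mathbf v\rangle_\pi=S_\pi(\mathbf u)$. Each $u_i$ lies in the convex hull of $x_1,\dots,x_q$. The lists $\mathbf u$ and $\mathbf v$ depend continuously on the positive vector $\pi$.
\end{lemma}

\begin{proof}
The first claim is the optimality condition for the projection. It shows that $\mathbf u$ is the unique minimizer of $S_\pi(\mathbf a)+\|\mathbf a-\mathbf x\|_\pi^2/(2\sigma)$.

The Sudakov--Fernique inequality with equal means~\cite{Vitale} states that $\E\max_i(\langle a_i,z\rangle-c_i)$ does not increase when the $a_i$ are replaced by their images under a nonexpansive map. By~\eqref{Eq:Support}, projecting each $u_i$ onto the convex hull does not increase $S_\pi$. It does not increase the distance to $\mathbf x$ either, so uniqueness gives the second claim.

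Finally, $S_\pi(\mathbf a)$ is $\sqrt n$-Lipschitz in the law of $a_\alpha$ for the quadratic Wasserstein distance. The objective is thus jointly continuous in $(\pi,\mathbf a)$, and its unique minimizer stays in a compact set. This gives continuity.
\end{proof}

\subsection{The Cost of Rounding}

In the next two proofs we rescale so that $\sigma=1$.

\begin{lemma}
\label{Lem:CostDen}
For every finite prior and every $\Dsf$ satisfying Assumption~\ref{As:Den},
\[
k_\sigma(\pi,\mathbf x)\le\frac{12}{\sigma^2}\sum_i\pi_iR_\sigma(\Dsf,x_i).
\]
\end{lemma}

\begin{proof}
Let $Y=x_\alpha+z$ with $z$ independent of $\alpha$. We may assume that $R\defn\E\|\Dsf(Y)-x_\alpha\|^2=\E\|z-\Hsf(Y)\|^2$ is finite.
\begin{itemize}[leftmargin=*]
\item The density $e^{-V}$ of $Y$ is smooth and positive, and $\nabla^2V(y)=\Isf-\mathrm{Cov}(x_\alpha\mid Y=y)\preceq\Isf$. Let $\Bsf$ be the Brenier map from the law of $Y$ to $\gamma$, that is, the gradient of a convex function that carries one to the other. Between smooth positive densities on $\R^n$ this map is a smooth diffeomorphism~\cite[Corollary~5]{CEF}. By Caffarelli's contraction theorem~\cite{Caffarelli}, in the form of~\cite[Theorem~1]{Chewi}, the bound $\nabla^2V\preceq\Isf$ makes it $1$-Lipschitz. (For Gaussian convolutions, see also~\cite{Valdimarsson}.) Thus $\nabla\Bsf$ is symmetric and $0\prec\nabla\Bsf\preceq\Isf$. Put $g=\Bsf(Y)$ and $W^2=\E\|z-g\|^2$. Since $z$ and $g$ both have law $\gamma$,
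\begin{equation}
\label{Eq:W}
\E\langle z,z-g\rangle=\E\langle g,g-z\rangle=W^2/2 .
\end{equation}

\item We claim that $\E\langle\Hsf(Y),z-g\rangle\le0$. Suppose first that $\Hsf$ is Lipschitz. Gaussian integration by parts gives $\E\langle\Hsf(Y),z\rangle=\E\,\tr\nabla\Hsf(Y)$. The field $f=\Hsf\circ\Bsf^{-1}$ is locally Lipschitz and lies in $L^2(\gamma)$. Almost surely,
\[
\mathrm{div}f(g)=\tr\big(\nabla\Hsf(Y)\,\nabla\Bsf(Y)^{-1}\big)\ge\tr\nabla\Hsf(Y)\ge0,
\]
because $\nabla\Hsf+\nabla\Hsf^\Tsf\succeq0$ and $(\nabla\Bsf)^{-1}-\Isf$ is symmetric and positive semidefinite. Integration by parts against smooth cutoffs, together with Fatou's lemma, gives $\E\,\mathrm{div}f(g)\le\E\langle f(g),g\rangle$. This proves the claim for Lipschitz $\Hsf$.

A continuous monotone $\Hsf$ is maximally monotone. Its Yosida approximations are Lipschitz and monotone, are pointwise no larger in norm than $\Hsf$, and converge to it pointwise~\cite{BC}. The claim follows by dominated convergence.

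\item By the claim and~\eqref{Eq:W}, $W^2/2\le\E\langle z-\Hsf(Y),z-g\rangle\le\sqrt R\,W$. Hence $W^2\le4R$.

\item Let $a_i=\E[g\mid\alpha=i]$. Then $\mathbf a\in\Ccal_\pi$, and $\|\mathbf a\|_\pi\le W$ because $\E[z\mid\alpha]=0$. Choose $g'\sim\gamma$ with $\E[g'\mid\alpha]=v_\alpha$, conditionally independent of $z$ given $\alpha$. Since $(\nabla\Bsf)^{-1}\succeq\Isf$, we have $Y-g=\nabla\varphi(g)$ for a convex function $\varphi$. This function is $\gamma$-integrable, as its gradient lies in $L^2(\gamma)$. Taking expectations in $\varphi(g')\ge\varphi(g)+\langle Y-g,g'-g\rangle$ gives
\[
\langle\mathbf x-\mathbf a,\mathbf v\rangle_\pi=\E\langle Y-g,g'\rangle\le\E\langle Y-g,g\rangle=\langle\mathbf x,\mathbf a\rangle_\pi-W^2/2 .
\]
The projection satisfies $\langle\mathbf x-\mathbf v,\mathbf a-\mathbf v\rangle_\pi\le0$. Adding the two inequalities yields
\[
\|\mathbf v\|_\pi^2\le2\langle\mathbf a,\mathbf v\rangle_\pi-W^2/2\le2W\|\mathbf v\|_\pi-W^2/2 .
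\]
Therefore $\|\mathbf v\|_\pi^2\le(1+1/\sqrt2)^2W^2\le3W^2\le12R$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}
\label{Lem:CostConvex}
For every finite prior on a convex set $K$, we have $k_\sigma(\pi,\mathbf x)\le33\,\Mcal_\sigma(K)/\sigma^2$.
\end{lemma}

\begin{proof}
Write $M=\Mcal_1(K)$, let $K_0\subset K$ be the convex hull of the $x_i$, and let $\Ical$ denote mutual information. The plan is to estimate $v_\alpha$ from observations that carry little information about $\alpha$.
\begin{itemize}[leftmargin=*]
\item For $0<s\le1$, a translate of $sK_0$ lies in $K_0$. So for any random vector $\theta$ in $K_0$, the Bayes risk of estimating $s\theta$ from $s\theta+z$ is at most $M$. By the I--MMSE identity~\cite{GSV}, the derivative of $\Ical(\theta;s\theta+z)$ in $s$ equals this risk divided by $s$. Let $Q<\infty$ be the supremum of $\Ical(\theta;\theta/2+z)$ over random vectors in $K_0$. Integrating from $1/2$ to $1$ gives
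\begin{equation}
\label{Eq:Cap}
\Ical(\theta;\theta+z)\le Q+M\log2 .
\end{equation}

\item Take a coupling with $\E[g\mid\alpha]=v_\alpha$. For $\eta>0$, let $\xi$ be an independent random vector in $K_0$ with $\Ical(\xi;\xi/2+z)\ge Q-\eta$. With further independent $z_0,z_1\sim\gamma$, set
\[
\theta_0=\tfrac12(u_\alpha+\xi),\qquad\theta_1=\tfrac12(x_\alpha+\xi),\qquad Y_l=\theta_l+z_l,\qquad\widehat\theta_l=\E[\theta_l\mid Y_l].
\]
By Lemma~\ref{Lem:Round}, both $\theta_l$ lie in $K_0$, so $\E\|\widehat\theta_l-\theta_l\|^2\le M$. Since $v_\alpha=2(\theta_1-\theta_0)$, the estimate $2(\widehat\theta_1-\widehat\theta_0)$ has mean squared error at most $16M$. Hence
\begin{equation}
\label{Eq:Est}
\|\mathbf v\|_\pi^2\le16M+\E\big\|\E[v_\alpha\mid Y_0,Y_1]\big\|^2 .
\end{equation}

\item The chain rule and~\eqref{Eq:Cap} give
\[
\Ical(\alpha;Y_0)=\Ical(\theta_0;Y_0)-\Ical(\xi;Y_0\mid\alpha)\le M\log2+\eta .
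\]
Comparing the conditional law of $Y_1$ with a standard Gaussian centered at $\widehat\theta_0$ gives
\[
\Ical(\alpha;Y_1\mid Y_0)\le\tfrac12\E\|\theta_1-\widehat\theta_0\|^2\le\tfrac12\big(\tfrac12\|\mathbf v\|_\pi+\sqrt M\big)^2 .
\]

\item Given $\alpha$, the vector $g$ is independent of $(Y_0,Y_1)$. Thus $\E[v_\alpha\mid Y_0,Y_1]=\E[g\mid Y_0,Y_1]$. The relative entropy of any law with respect to $\gamma$ is at least half the squared norm of its mean. The last term of~\eqref{Eq:Est} is therefore at most $2\Ical(g;Y_0,Y_1)\le2\Ical(\alpha;Y_0,Y_1)$. Letting $\eta\to0$, we obtain
\[
\|\mathbf v\|_\pi^2\le(16+2\log2)M+\big(\tfrac12\|\mathbf v\|_\pi+\sqrt M\big)^2 .
\]
Solving this quadratic inequality gives $\|\mathbf v\|_\pi^2\le33M$.\qedhere
\end{itemize}
\end{proof}

\subsection{Merging the Noise Levels}

Let $\mu$ be a finitely supported distribution on $\R^n$. By Kantorovich duality~\cite{Villani}, there are numbers $c_u$, indexed by the atoms of $\mu$, such that the function $\varphi(p)=\max_u(\langle u,p\rangle-c_u)$ has \emph{cells}
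\[
L_u=\{p:\langle u,p\rangle-c_u=\varphi(p)\}\quad\text{with}\quad\gamma(L_u)=\mu(u).
\]
The cells are convex, cover $\R^n$, and overlap only in null sets. Every coupling $(U,g)$ of $\mu$ and $\gamma$ that maximizes $\E\langle U,g\rangle$ has $g\in L_U$ almost surely. Let $h_\mu$ be the convex conjugate of $\varphi$. Its domain is the convex hull of the atoms, and $L_u\subset\partial h_\mu(u)$. We write $a_\mu(u)=\E[z\mid z\in L_u]$.

\begin{lemma}
\label{Lem:Cells}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\sum_u\mu(u)\,\delta_{h_\mu}(u)\le2\sum_u\mu(u)\|a_\mu(u)\|^2$.
\item If $\mu'$ is a distribution with $\mu\ge\omega\mu'$ and $\omega>0$, then $\sum_u\mu'(u)\|a_\mu(u)-a_{\mu'}(u)\|^2\le2\log(1/\omega)$.
\end{enumerate}
\end{lemma}

\noindent
Part (ii) is a semi-discrete form of Kolesnikov's entropy bound for the distance between two transport maps~\cite{Kolesnikov}. We give a direct proof.

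\begin{proof}
(i) Fix a cell $L$ with Gaussian barycenter $a$. Harg\'e's inequality~\cite{Harge} states that $\E[f(z-a)\mid z\in L]\le\E f(z)$ whenever $L$ and $f$ are convex. Apply it to
\[
f(z)=\|z\|^2-\dist^2(z,L)=\sup_{p\in L}\big(2\langle z,p\rangle-\|p\|^2\big).
\]
For $z\in L$ we have $\dist(z-a,L)\le\|a\|$. It follows that
\[
\E\,\dist^2(z,L)\le n-\E[\|z\|^2\mid z\in L]+2\|a\|^2 .
\]
When we average over the cells, the first two terms on the right cancel.

(ii) Let $u$ be an atom of $\mu'$. Let $L'_u$ and $L_u$ be its cells for $\mu'$ and $\mu$, with offsets $c'_u$ and $c_u$, and put $d_u=a_{\mu'}(u)-a_\mu(u)$. Fix $0<t<1$, and let $\rho$ be the density of $\gamma$. The inequality $\|p'-p\|^2\ge2\langle d_u,p'-p\rangle-\|d_u\|^2$ gives
\[
\rho((1-t)p'+tp)\ge e^{-t(1-t)\|d_u\|^2/2}\big[\rho(p')e^{t\langle d_u,p'\rangle}\big]^{1-t}\big[\rho(p)e^{-(1-t)\langle d_u,p\rangle}\big]^{t}.
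\]
Apply the Pr\'ekopa--Leindler inequality with $p'\in L'_u$ and $p\in L_u$, and then Jensen's inequality on each cell. We obtain
\[
\gamma((1-t)L'_u+tL_u)\ge\gamma(L'_u)^{1-t}\gamma(L_u)^te^{t(1-t)\|d_u\|^2/2}\ge\mu'(u)\,\omega^te^{t(1-t)\|d_u\|^2/2}.
\]
At each point $p$ of the set on the left, $u$ maximizes $\langle u,p\rangle-(1-t)c'_u-tc_u$ among the atoms of $\mu'$. These sets therefore overlap only in null sets, and their measures sum to at most $1$. Jensen's inequality now gives $(1-t)\sum_u\mu'(u)\|d_u\|^2\le2\log(1/\omega)$. Let $t\to0$.
\end{proof}

Call $\beta:\R^n\to[0,\infty]$ a \emph{budget at level $\sigma$} if $k_\sigma(\pi,\mathbf x)\le\sum_i\pi_i\beta(x_i)$ for every finite prior.

\begin{proposition}
\label{Prop:Merge}
Let $\beta_j$ be budgets at levels $\sigma_j$, all infinite outside a nonempty closed convex set $\Omega$. Let $w_j>0$ satisfy $\sum_jw_j\le1$. There is $h\in\Hcal(\Omega)$ with
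\[
\Gamma_{\sigma_j}(h,x)\le5\beta_j(x)+8\log(1/w_j)\quad\text{for all }x\text{ and }j .
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{Lem:Basic}(iv) and the finite intersection property, it suffices to satisfy finitely many of these inequalities, up to an arbitrarily small error. Fix pairs $(x_i,j_i)$, $i\le q$, whose right sides $b_i$ are finite.
\begin{itemize}[leftmargin=*]
\item Let $\pi$ be a positive probability vector on the pairs. Group the pairs by their value of $j_i$, and let $\omega_j$ be the mass of a nonempty group $j$. Round each group at its own level $\sigma_j$, using the probabilities $\pi_i/\omega_j$. This defines $u_i(\pi)\in\Omega$ and $v_i(\pi)=(x_i-u_i(\pi))/\sigma_{j_i}$, continuously in $\pi$. Let $\mu_j$ be the law of the rounded point within group $j$, and let $\mu=\sum_j\omega_j\mu_j$.

\item Within group $j$, a coupling with $\E[g\mid\alpha]=v_\alpha$ maximizes $\E\langle u_\alpha,g\rangle$, by Lemma~\ref{Lem:Round}. Hence $a_{\mu_j}(u_\alpha)=\E[g\mid u_\alpha]=\E[v_\alpha\mid u_\alpha]$, whose second moment is at most that of $v_\alpha$. The two parts of Lemma~\ref{Lem:Cells} give
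\[
\sum_i\pi_i\delta_{h_\mu}(u_i)\le2\sum_i\pi_i\|a_\mu(u_i)\|^2\le4\sum_i\pi_i\|v_i\|^2+8\sum_j\omega_j\log\frac1{\omega_j}.
\]
The last sum is at most $\sum_j\omega_j\log(1/w_j)$, by Gibbs' inequality. Since the $\beta_j$ are budgets, we conclude that
\begin{equation}
\label{Eq:Avg}
\sum_i\pi_i\big(\|v_i\|^2+\delta_{h_\mu}(u_i)-b_i\big)\le0 .
\end{equation}

\item For $0<\eta<1/q$, let $\Delta_\eta$ be the set of probability vectors with all entries at least $\eta$. For $\pi\in\Delta_\eta$, let $F(\pi)$ be the set of $f\in\R^q$ such that $\sum_i\pi_if_i\le0$ and, for some $h\in\Hcal(\Omega)$,
\[
\|v_i(\pi)\|^2+\delta_h(u_i(\pi))-b_i\le f_i\quad\text{for all }i .
\]
This set is nonempty by~\eqref{Eq:Avg}. It lies in the box $-b_i\le f_i\le\max_lb_l/\eta$. It is convex, because the subdifferential of $(1-t)h+th'$ contains $(1-t)\partial h+t\,\partial h'$, which makes $\delta_h(u)$ convex in $h$. The graph of $F$ is closed, by Lemma~\ref{Lem:Basic}(iii)--(iv).

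\item Apply Kakutani's fixed-point theorem, on the product of $\Delta_\eta$ and the box, to the map
\[
(\pi,f)\mapsto\Big(\mathop{\mathsf{arg\,max}}_{\pi'\in\Delta_\eta}\sum_i\pi'_if_i\Big)\times F(\pi).
\]
We obtain $\pi$ and $f\in F(\pi)$ with $\sum_i\pi'_if_i\le0$ for all $\pi'\in\Delta_\eta$. Taking $\pi'$ to be a vertex of $\Delta_\eta$ gives $f_i\le\eta\sum_lb_l/(1-q\eta)$ for every $i$. The corresponding $h$ has $\Gamma_{\sigma_{j_i}}(h,x_i)\le b_i+f_i$, and the bound on $f_i$ tends to zero with $\eta$.\qedhere
\end{itemize}
\end{proof}

\subsection{Proofs of Theorems~\ref{Thm:Main} and~\ref{Thm:Point}}

\begin{itemize}[leftmargin=*]
\item \emph{Theorem~\ref{Thm:Point}.} By Lemma~\ref{Lem:CostDen}, $\beta_j=12R_{\sigma_j}(\Dsf_j,\cdot)/\sigma_j^2$ is a budget at level $\sigma_j$. Apply Proposition~\ref{Prop:Merge} with $\Omega=\R^n$, and then Lemma~\ref{Lem:Basic}(i).

\item \emph{Theorem~\ref{Thm:Main}(a) and (b).} Let $\Omega$ be the closed convex hull of $K$. Put $B(\sigma)=12\Ncal_\sigma(K)/\sigma^2$ in case (a), and $B(\sigma)=33\Mcal_\sigma(K)/\sigma^2$ in case (b). These numbers are finite, as the choice $\Dsf=\Isf$ shows. By Lemmas~\ref{Lem:CostDen} and~\ref{Lem:CostConvex}, the function equal to $B(\sigma)$ on $K$ and to $\infty$ elsewhere is a budget at level $\sigma$.

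Take any finite set of noise levels. Group them by the least integer $j\ge0$ with $B(\sigma)<2^j$, and let $\sigma_j$ be the smallest level in group $j$. Apply Proposition~\ref{Prop:Merge} to the levels $\sigma_j$ with $w_j=2^{-j-1}$. For $x\in K$ and $\sigma$ in group $j$,
\[
\Gamma_\sigma(h,x)\le\Gamma_{\sigma_j}(h,x)\le5\cdot2^j+8(j+1)\log2\le11\cdot2^j .
\]
Also $2^j\le\max\{1,2B(\sigma)\}$. By Lemma~\ref{Lem:Basic}(iv) and the finite intersection property, one $h\in\Hcal(\Omega)$ satisfies
\begin{equation}
\label{Eq:All}
\Gamma_\sigma(h,x)\le11\max\{1,2B(\sigma)\}\quad\text{for all }x\in K\text{ and }\sigma>0 .
\end{equation}

It remains to remove the $1$. Let $d\in[0,\infty]$ be the diameter of $K$. For $\pi=(\frac12,\frac12)$, the set $\Ccal_\pi$ consists of the pairs $(v,-v)$ with $\|v\|\le\kappa$, where $\kappa>\frac12$ is the mean absolute value of a standard normal variable. Two points at distance $d'$ therefore have rounding cost $\min\{\kappa,d'/(2\sigma)\}^2$. This shows that $B(\sigma)\ge\frac14\min\{1,d^2/\sigma^2\}$. If $\sigma\le d$, then~\eqref{Eq:All} and Lemma~\ref{Lem:Basic}(i) bound the risk by $44\sigma^2B(\sigma)$. If $\sigma>d$, the risk is at most $d^2\le4\sigma^2B(\sigma)$, because $\prox_{\sigma h}$ takes values in $\Omega$.

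\item \emph{Theorem~\ref{Thm:Main}(c).} Put $B(\sigma)=12\Ncal_\sigma(P)/\sigma^2$, and group a finite set of levels as above. Choose $\Dsf_j$ so that the budget $12R_{\sigma_j}(\Dsf_j,\cdot)/\sigma_j^2$ has mean less than $2^j$ under $P$. The same computation gives one $h\in\Hcal(\R^n)$ with
\[
\E_{x\sim P}\Gamma_\sigma(h,x)\le b(\sigma)\defn11\max\{1,2B(\sigma)\}
\]
at each of these levels. For a fixed $\sigma$, the set of $h$ satisfying this bound is closed, by Lemma~\ref{Lem:Basic}(iv) and Fatou's lemma. Fix a ball of $P$-measure greater than $1/2$. By Markov's inequality, each such $h$ has a point $x$ in this ball with $\Gamma_\sigma(h,x)\le2b(\sigma)$. The set is therefore compact, by Lemma~\ref{Lem:Basic}(iii). So one $h$ works for all $\sigma$, and Lemma~\ref{Lem:Basic}(i) completes the proof.\qed
\end{itemize}

\subsection{Proof of Theorem~\ref{Thm:CS}}

Let $h$ be the regularizer in~\eqref{Eq:All}. Put $k=m+\log n+\log\log\Lambda$ and $\sigma=\varepsilon/\sqrt k$. Below, $C_1,C_2,\dots$ are absolute constants. We first show that Assumption~\ref{As:RED} forces $\Ncal_\sigma(K)$ to be of order at most $\varepsilon^2$.

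\begin{itemize}[leftmargin=*]
\item Let $G$ be an $m\times n$ matrix with standard normal entries, and let $f:\R^n\to\R$ be $1$-Lipschitz. We use an observation of Schechtman~\cite{Schechtman}. For unit vectors $\theta,\theta'\in\R^m$, the vectors $a=G^\Tsf(\theta+\theta')/2$ and $b=G^\Tsf(\theta-\theta')/2$ are independent. Given $a$, the difference $f(a+b)-f(a-b)$ is an odd $2$-Lipschitz function of $b$. By Gaussian concentration, $|f(G^\Tsf\theta)-f(G^\Tsf\theta')|$ exceeds $t\|\theta-\theta'\|$ with probability at most $2e^{-t^2/2}$. Dudley's tail bound for such processes~\cite[Theorem~8.1.6]{Vershynin}, together with concentration at one fixed $\theta$, gives
\begin{equation}
\label{Eq:Unif}
\sup_{\|\theta\|=1}|f(G^\Tsf\theta)-\E f(z)|\le C_1(\sqrt m+t)\quad\text{with probability at least }1-4e^{-t^2}.
\end{equation}

\item Consider the numbers $s_j=(\Lambda\sqrt m)^{-1}(1+n^{-1/2})^j$, $j\ge0$, that do not exceed $\Lambda/\sqrt m$. There are $J\le5\sqrt n\log\Lambda$ of them, so $\log J\le2k$. With $\Hsf$ the residual of the denoiser in Assumption~\ref{As:RED}, let $\Dsf_j=(\Isf+(\sigma/s_j)\Hsf)^{-1}$. These resolvents are defined everywhere and are nonexpansive~\cite{BC}. Fix $x\in K$, and define the $1$-Lipschitz functions $f_j(z)=\|\Dsf_j(x+\sigma z)-x\|/\sigma$.

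\item Let $G=\sqrt m\,A$, with $A$ as in Assumption~\ref{As:RED}. On the event described there, $\Hsf(\widehat x)=sG^\Tsf\theta$ with $\|\theta\|=1$, and $1\le s/s_j\le1+n^{-1/2}$ for some $j$. Then $\widehat x=\Dsf_j(\widehat x+\sigma(s/s_j)G^\Tsf\theta)$, and nonexpansiveness gives
\[
f_j(G^\Tsf\theta)\le2\sqrt k+\|G\|/\sqrt n .
\]
Since $\E\|G\|\le\sqrt n+\sqrt m$, the last term is at most $16\sqrt k$ with probability at least $7/8$. With $t^2=\log(32J)$, the bound~\eqref{Eq:Unif} holds for all $f_j$ at once with probability at least $7/8$. The three events have a common point, so $\E f_j(z)\le C_2\sqrt k$ for some $j$. The variance of $f_j(z)$ is at most $1$. Hence $\min_jR_\sigma(\Dsf_j,x)\le C_3k\sigma^2$ for every $x\in K$.

\item Theorem~\ref{Thm:Point} with $\sigma_j=\sigma$ and $w_j=1/J$ now gives $\Ncal_\sigma(K)\le C_4k\sigma^2$. By~\eqref{Eq:All} and $\Mcal_\sigma\le\Ncal_\sigma$, each $x\in K$ has a point $u$ with
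\[
\|x-u\|\le C_5\varepsilon\quad\text{and}\quad\delta_h(u)\le C_5k .
\]
Choose $C$ so that $m'\ge\max\{3,64C_5k\}$. The rest is a Gaussian width argument in the style of~\cite{CRPW}.

\item From now on $A$ has $m'$ rows. Let $T$ be the set of unit vectors $w$ with $\langle p,w\rangle\le\sqrt{m'}/8$ for all $p\in\partial h(u)$. If $T$ is nonempty, its Gaussian width satisfies
\[
\ell\defn\E\sup_{w\in T}\langle z,w\rangle\le\sqrt{\delta_h(u)}+\sqrt{m'}/8\le\sqrt{m'}/4 .
\]
Gordon's theorem~\cite{Gordon} states that $\sqrt{m'}\inf_{w\in T}\|Aw\|\ge\sqrt{m'-1}-\ell-t$ with probability at least $1-e^{-t^2/2}$. Taking $t=\sqrt{m'}/4$ gives $\|Aw\|\ge1/4$ on $T$, except with probability $e^{-m'/32}$. Also $\|A(x-u)\|\le2\|x-u\|$, except with probability $e^{-m'/2}$. We work on the intersection of these two events.

\item Put $b=(1+2C_5)\nu$ and $\tau=4b/\sqrt{m'}$, which fixes $c$. Then $\|y-Au\|\le b$. Let $x'$ be any point whose objective in~\eqref{Eq:Opt} is no larger than that of $u$, so that
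\begin{equation}
\label{Eq:BasicIneq}
\tfrac12\|y-Ax'\|^2+\tau(h(x')-h(u))\le b^2/2 .
\end{equation}
Suppose that $d=\|x'-u\|\ge b$. For every $p\in\partial h(u)$, inequality~\eqref{Eq:BasicIneq} gives $\langle p,x'-u\rangle\le b^2/(2\tau)\le d\sqrt{m'}/8$. Thus $(x'-u)/d\in T$. By Lemma~\ref{Lem:Basic}(ii), $h(u)-h(x')\le d\sqrt{m'}/8$, so~\eqref{Eq:BasicIneq} also gives $\|y-Ax'\|^2\le b^2+bd$. Therefore
\[
d/4\le\|A(x'-u)\|\le b+\sqrt{b^2+bd},
\]
which forces $d\le24b$. This sublevel set of the objective is nonempty, closed, and bounded, so a solution exists. Every solution satisfies $\|\widehat x-x\|\le24b+C_5\varepsilon\le25b$.\qed
\end{itemize}

\end{document}
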